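# Steady-state response assignment for generic plants: the compensator order up to an additive constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jang and Lee gave conditions under which a stabilizing compensator assigns a prescribed moment, that is, a prescribed steady-state response. For a plant of order $n$ and a signal generator of order $\nu$, their synthesis with a full-order observer uses $n+2\nu$ states. We determine how many states are needed for generic plants with $m$ inputs, $p$ outputs and $n\ge 2\min(m,p)$. For $m\ge p$, the least order that suffices for every prescribed moment is within $p+1$ of $\max\{\nu,(n+p\nu)/(m+p-1)\}$. Here the generator may have up to $p$ Jordan blocks per eigenvalue if $m=p$, and is cyclic if $m>p$. For $m\le p$ and a cyclic generator, the least order for a generic assignable moment is within $m$ of $(n+m\nu)/(m+p-1)$, which can be far below $\nu$. Our compensators are real and strictly proper, and they also place all closed-loop poles anywhere outside the spectrum of the generator. The lower bounds hold even when only stability is required.

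## I. Introduction

A moment describes how the output of a system depends, in steady state, on the generator that drives it [1]. Consider the plant and generator

$$\dot x=Ax+Bu+P\omega,\qquad y=Cx+Du+Q\omega,\qquad \dot\omega=S\omega, \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and $\omega\in\mathbb R^\nu$. The output matrix of the generator is absorbed in $P$ and $Q$. Close the loop with

$$\dot\xi=F\xi+Gy,\qquad u=H\xi,\qquad \xi\in\mathbb R^\rho. \tag{2}$$

If the closed-loop matrix $A_{\rm cl}$ shares no eigenvalue with $S$, there is an invariant subspace on which $y=M_{\rm cl}\omega$ and $u=M_{\rm c}\omega$. It is attractive when $A_{\rm cl}$ is Hurwitz.

Assuming $\sigma(A)\cap\sigma(S)=\emptyset$, Jang and Lee [2] showed that $M_{\rm cl}=M_{\rm open}+\mathcal T_S(M_{\rm c})$. Here $M_{\rm open}$ is the open-loop moment and $\mathcal T_S$ is a linear operator, also studied in [3]. By their Theorem 4, any moment of this form can be assigned with stability if $(A,B)$ is stabilizable and $(C,A)$ and $(M_{\rm open},S)$ are detectable. Their compensator consists of $\nu$ moment-matching states and a stabilizer for a system of order $n+\nu$.

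Smaller orders are known in special situations. The classical regulator has order $n+\nu$ [4], and for stable plants a low-gain internal model suffices [5]. Natarajan and Weiss [6] obtain minimal-order regulators for stable scalar plants, including nonlinear ones, and leave multivariable minimality open. Regulation is treated as interpolation in [7], and moment matching is used for controller reduction in [8].

The closest results concern pole placement without steady-state requirements. Rosenthal and Wang [9] proved that a real proper compensator of order about $n/(m+p-1)$ suffices for a generic plant. Lower bounds for generic stabilization appear in [11], [12]. These theorems do not apply to the augmented system of [2], which is not generic.

In this paper we find the cost of the moment. Put

$$N=m+p,\qquad \ell=\min(m,p),\qquad \bar\rho=\frac{n+\ell\nu}{N-1}.$$

Call $S$ *admissible* if it has at most $p$ Jordan blocks per eigenvalue, which is necessary for observability of $(M_{\rm open},S)$. Call it *cyclic* if it has one block per eigenvalue. For generic plants with $n\ge2\ell$, we prove the following.

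- If $m=p$ and $S$ is admissible, or $m>p$ and $S$ is cyclic, the least order that suffices for every prescribed moment is within $p+1$ of $\max\{\nu,\bar\rho\}$.
- If $m\le p$ and $S$ is cyclic, the least order for a generic assignable moment is within $m$ of $\bar\rho$.

Thus a generator state costs as much as $\ell$ plant states, and the same compensator states can serve both assignment and stabilization. In the first case, $\nu+p+1$ states suffice for plants of order up to $(m-1)\nu$, whether stable or not.

For the upper bounds we use Wang's idea of linearizing at a compensator whose closed-loop polynomial vanishes identically [9], [10]. What is new is the construction of such compensators compatible with the moment. For the lower bounds we use the idea of shrinking the stability region to a point [11], [12] and the description of systems by vector bundles [13]. The new difficulty is that the interpolation points collapse together with the poles.

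Section II states the problem. Section III constructs the compensators, and Section IV proves the lower bounds. Section V compares the orders numerically, and Section VI concludes.

*Notation:* $\mathcal P_d$ is the space of polynomials of degree at most $d$, and is zero for $d<0$. We write $\chi=\det(sI-S)$, and $(v;w)$ for vertical stacking. A property is *generic* if it holds outside the zero set of a nonzero polynomial. Integers are *balanced* if any two differ by at most one. The unit rows of $\mathbb R^{1\times N}$ are $\mathsf y_1,\dots,\mathsf y_p,\mathsf u_1,\dots,\mathsf u_m$. Standard facts on matrix fractions are taken from [14].

## II. Problem formulation

### A. Open-loop moment

Make $\mathcal A=\mathbb R^{1\times\nu}$ an $\mathbb R[s]$-module by letting $s$ act as right multiplication by $S$. If $S$ is cyclic, we identify $\mathcal A$ with $\mathbb R[s]/(\chi)$. A $j\times\nu$ matrix is an element of $\mathcal A^j$, and rational matrices without poles in $\sigma(S)$ act on such elements.

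We assume $\sigma(A)\cap\sigma(S)=\emptyset$, which is generic. The Sylvester equation $\Pi S=A\Pi+P$ then reads $(sI-A)\Pi=P$. With $W=C(sI-A)^{-1}B+D$,

$$M_{\rm open}=C(sI-A)^{-1}P+Q,\qquad M_{\rm cl}=M_{\rm open}+WM_{\rm c}. \tag{3}$$

### B. Dynamic compensator and its polynomial description

Given $\rho$, put

$$a=\lfloor\rho/m\rfloor,\qquad \kappa=\rho+(p-1)a .$$

Choose balanced $\rho_1\le\dots\le\rho_m$ with sum $\rho$. Let $\mathcal V_d=\mathcal P_{d-1}^{1\times p}\times\mathcal P_d^{1\times m}$. Let $\mathcal K$ be the space of $m\times N$ matrices $K=[K_y\ K_u]$ whose $i$-th row lies in $\mathcal V_{\rho_i}$. The limit of $\operatorname{diag}(s^{-\rho_i})K(s)$ at infinity is denoted by $K(\infty)=[0\ K_u^\infty]$. Define

$$\begin{aligned}\phi(K)&=\det(sI-A)\det(K_u+K_yW)\in\mathcal P_{n+\rho},\\ \psi(K)&=\det(sI-A)\,W\operatorname{adj}(K_u+K_yW)K_yM_{\rm open}\in\mathcal A^p.\end{aligned}$$

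Multiplying a row of $K$ by a real number multiplies both $\phi$ and $\psi$ by that number.

**Lemma 1.** *Let $\phi(K)$ be monic of degree $n+\rho$ and coprime to $\chi$. Then some compensator (2) of order $\rho$ gives*

$$\det(sI-A_{\rm cl})=\phi(K),\qquad M_{\rm cl}=M_{\rm open}-\phi(K)^{-1}\psi(K).$$

*If moreover $M_{\rm des}=M_{\rm open}+WM_{\rm c}$ and $K(M_{\rm des};M_{\rm c})=0$, then $M_{\rm cl}=M_{\rm des}$.*

*Proof.* The coefficient of $s^{n+\rho}$ in $\phi(K)$ is $\det K_u^\infty$. So $K_u$ is row reduced and $-K_u^{-1}K_y$ is strictly proper. Its observer-form realization has order $\rho$ and satisfies $\det(sI-F)=\det K_u$, which gives the first formula.

Every trajectory of this realization satisfies $K(d/dt)(y;u)=0$. Hence the closed-loop moments satisfy $K_yM_{\rm cl}+K_uM_{\rm c}=0$. Since $K_u+K_yW$ is invertible on $\mathcal A^m$, this equation and (3) have a unique solution. Both remaining claims follow. ∎

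### C. Problem statement

**Definition 1.** A compensator *assigns* $M_{\rm des}$ if $\sigma(A_{\rm cl})\cap\sigma(S)=\emptyset$ and $M_{\rm cl}=M_{\rm des}$. The moment is *freely assignable at order $\rho$* if, for every monic real $\varphi$ of degree $n+\rho$ coprime to $\chi$, some compensator (2) assigns it with $\det(sI-A_{\rm cl})=\varphi$.

Choosing $\varphi$ Hurwitz gives the attractive steady state sought in [2].

**Question 1.** At which orders is a moment freely assignable for a generic plant?

**Question 2.** Can the order be reduced substantially if $A_{\rm cl}$ is only required to be Hurwitz?

## III. Moment assignability at low order

### A. Linearization at a degenerate compensator

We use two observations repeatedly.

*Continuation.* Suppose a matrix $L$ depends rationally on parameters, and that at one parameter value it is onto and annihilates $v_0$. Then $v_0-L^\top(LL^\top)^{-1}Lv_0$ extends $v_0$ to a rational family of kernel vectors.

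*Substitution.* Let $s_0$ and $\varepsilon\ne0$ be real. Replace each $X\in\{A,F,S\}$ by $(X-s_0I)/\varepsilon$, and divide $B,P,G$ by $\varepsilon$. Moments are unchanged. So in proving generic free assignability we may replace $S$ by $(S-s_0I)/\varepsilon$.

**Definition 2.** Let $\mathcal I$ be a submodule of $\mathbb R[s]^{1\times N}$. A *seed of degree $k\ge1$ for $\mathcal I$* consists of a polynomial vector $g=(g_y;g_u)$ with $\deg g_y<\deg g_u=k$ and a matrix $K\in\mathcal K$ with rows in $\mathcal I$, such that:

- (S1) $Kg=0$;
- (S2) $K$ has normal rank $m$, and rank at least $m-1$ at every point of $\mathbb C\cup\{\infty\}$;
- (S3) $(\mathcal I\cap\mathcal V_a)g=\mathcal P_{a+k}$.

Condition (S2) is open in $K$, by compactness. Multiplication by $s$ shows that (S3) also holds with $a+1$ in place of $a$.

We now build a plant around a seed. Suppose that

$$n=k+n_2+\dots+n_m,\qquad 1\le n_j\le k+1. \tag{4}$$

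Let $R=(R_y;R_u)=[g\ \ \tilde R]$ be an $N\times m$ polynomial matrix. For $j\ge2$, its $j$-th column has $y$-part of degree less than $n_j$ and $u$-part of degree at most $n_j$.

For generic $\tilde R$, the matrix $R_u$ is column reduced. The controller form of $W=R_yR_u^{-1}$ then has order $n$, feedthrough $D=0$, and controllability indices $k,n_2,\dots,n_m$. We call it the *test plant*. For it, up to a common nonzero constant that we suppress,

$$\phi(K)=\det(KR),\qquad \psi(K)=R_y\operatorname{adj}(KR)K_yM_{\rm open}. \tag{5}$$

**Lemma 2.** *For generic $\tilde R$, the derivative of $\phi$ at the seed, along matrices in $\mathcal K$ with rows in $\mathcal I$, is onto $\mathcal P_{n+\rho}$.*

*Proof.* Put $\Phi=K\tilde R$. At each finite $s$, the value $\tilde R(s)$ is unrestricted. Where $K(s)$ has rank $m$, the condition $\operatorname{rank}\Phi(s)<m-1$ therefore has complex codimension at least two in $\tilde R$. At the finitely many other points it has codimension at least one, by (S2). This includes infinity, where we use leading coefficients. So generically $\Phi$ has rank $m-1$ everywhere.

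By (S1), the derivative is $\dot K\mapsto\det[\dot Kg\ \ \Phi]$. By (S3), $f=\dot Kg$ ranges over $\prod_i\mathcal P_{\rho_i+k}$, which has dimension $\rho+m(k+1)$.

Full rank at finite points shows that $\det[f\ \ \Phi]=0$ exactly when $f=\Phi x$ with $x=(x_2;\dots;x_m)$ polynomial. Full rank at infinity forces $\deg x_j\le k-n_j$. The derivative thus has rank

$$\rho+m(k+1)-\sum_{j\ge2}(k-n_j+1)=n+\rho+1.\qquad∎$$

For $\Omega\in\mathcal A^N$, write $\mathcal I_\Omega=\{r\in\mathbb R[s]^{1\times N}:r\Omega=0\}$.

**Lemma 3.** *Suppose that $\mathcal V_a\Omega_0=\mathcal A$, that $\mathcal I_{\Omega_0}$ has a seed of degree $k$, and that (4) holds. Then there is a Zariski open set of tuples $(A,B,C,D,\Omega)$ on which $\phi$ maps $\{K\in\mathcal K:K\Omega=0\}$ onto $\mathcal P_{n+\rho}$. This set contains a point with $D=0$ and $\Omega=\Omega_0$.*

*Proof.* Write $g_u=\sum_{i\le k}u_is^i$. The vector $(sI-A)^{-1}Bg_u$ is polynomial exactly when $\sum A^iBu_i=0$. At the test plant this holds, and $g_u\mapsto\sum A^iBu_i$ is onto by (4). Continue $g_u$ in the kernel of this map and put $g_y=Wg_u$.

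Next continue $K$ in the kernel of $K\mapsto(K\Omega,Kg)$. At the test point this map is onto $\mathcal A^m\times\prod_i\mathcal P_{\rho_i+k}$, by (S3) and $\mathcal V_a\Omega_0=\mathcal A$. Along the family we have $(K_u+K_yW)g_u=0$, so $\phi(K)=0$.

By Lemma 2, the map $\dot K\mapsto(\dot K\Omega,d\phi(\dot K))$ is onto at the test point, hence on a Zariski open set. There the image of $\{K:K\Omega=0\}$ under $\phi$ contains a neighborhood of zero. Scaling a row shows that it is all of $\mathcal P_{n+\rho}$. ∎

### B. Seeds compatible with the generator

The first seed corresponds to a zero output moment.

**Lemma 4.** *Let $m=p$, let $S$ be admissible, and let $\rho>\nu+p$ and $m\le k\le\kappa-\nu-1$. After a substitution, there is $\Omega_0=(0;M_{\rm c})$ such that $\mathcal V_a\Omega_0=\mathcal A$ and $\mathcal I_{\Omega_0}$ has a seed of degree $k$.*

*Proof.* Take balanced $\nu_1\ge\dots\ge\nu_m$ with sum $\nu$. Then $\nu_j\le a$ and $\nu_m\le\rho_m-2$.

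Rosenbrock's structure theorem [15] states that a row-reduced square matrix with given row degrees and invariant factors exists exactly when the degrees of the invariant factors majorize the row degrees. Every partition of $\nu$ into at most $m$ parts majorizes $(\nu_j)$. So there is an $m\times m$ matrix $T$ with row degrees $\nu_j$, leading row-coefficient matrix $I$, and the same nonunit invariant factors as $sI-S$.

The matrix $T_\varepsilon=\operatorname{diag}(\varepsilon^{\nu_j})T(s/\varepsilon)$ presents the module $\mathcal A$ of $\varepsilon S$. Let the rows of $M_{\rm c}$ be the images of the unit rows under this presentation. Then

$$\mathcal I_{\Omega_0}\cap\mathcal V_d=\{(r_y,xT_\varepsilon):\deg r_y<d,\ \deg x_j\le d-\nu_j\}.$$

For $d\ge a$ this space has codimension $\nu$, so $\mathcal V_a\Omega_0=\mathcal A$. By continuation and the openness of (S2) and (S3), it suffices to find a seed for the limit $T_0=\operatorname{diag}(s^{\nu_j})$.

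Choose integers satisfying

$$0\le\alpha_j\le a-\nu_j,\quad 1\le\beta_j\le\rho_j\quad(j<m),\qquad 1\le\alpha_m\le\rho_m-1-\nu_m .$$

Their sum can be any integer from $m$ to $\kappa-\nu-1$, so we make it $k$. Set $e_1=0$, $e_{j+1}=e_j+\alpha_j+\beta_j$, and

$$g_{y,j}=s^{e_j},\qquad g_{u,j}=s^{e_j+\alpha_j}.$$

In (S3), these two entries supply the monomials with exponents in $[e_j,e_j+a-1]$ and $[e_j+\alpha_j+\nu_j,\,e_j+\alpha_j+a]$. These intervals cover the integers in $[0,a+k]$, which proves (S3).

For $j<m$, put $r_j=\mathsf y_{j+1}-s^{\beta_j}\mathsf u_j$ if $\beta_j\ge\nu_j$. Otherwise put $r_j=\mathsf y_{j+1}-s^{\alpha_j+\beta_j}\mathsf y_j$, and note that then $\alpha_j+\beta_j<a$. Let $K$ have the rows

$$s^{\rho_j}\mathsf u_j-s^{\rho_j-\beta_j}\mathsf y_{j+1}+\theta_jr_j\quad(j<m),\qquad s^{\nu_m}(s^{\alpha_m}\mathsf y_m-\mathsf u_m),$$

with generic real $\theta_j$. These rows satisfy (S1) and the required degree and divisibility constraints.

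For $j<m$, row $j$ is a nonzero multiple of $\mathsf y_{j+1}$ at $0$ and of $\mathsf u_j$ at infinity. This gives (S2) at these two points.

At any other point, the relations $s^{\alpha_j}\mathsf y_j-\mathsf u_j$ and $s^{\beta_j}\mathsf u_j-\mathsf y_{j+1}$ are independent, and row $j$ involves only those of index $j$. So the nonzero rows are independent. Row $m$ does not vanish there, and row $j<m$ can vanish only if $s^{\rho_j-\beta_j}=\theta_j$. For generic $\theta_j$ this happens at finitely many points, and for at most one row at each. ∎

When $m>p$, fixing $M_{\rm c}$ would impose $m\nu$ conditions where only $p\nu$ are needed. The second seed avoids this loss.

**Lemma 5.** *Let $S$ be cyclic, $\rho\ge\nu+2$ and $\rho-1\le k\le\kappa-1$. After a substitution, $\mathbb R[s]^{1\times N}$ has a seed of degree $k$ such that $\chi$ divides $g_y$, and $g_u(\lambda)\ne0$ and $\operatorname{rank}K(\lambda)=m$ for all $\lambda\in\sigma(S)$.*

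*Proof.* Choose a real $s_0\notin\sigma(S)$ and let $\chi_\varepsilon(s)=\chi(s_0+\varepsilon s)/\chi(s_0)$. Put

$$g_{u,i}=s^{k-\rho_1-\dots-\rho_{i-1}},\qquad g_{y,j}=\chi_\varepsilon\, s^{\max\{0,\;k-\rho+1-(j-1)a\}}.$$

Then $\deg g_y<k$.

Consider $\varepsilon=0$. The entries of $g_u$ supply all exponents in $[k-\rho+\rho_m,\,k+a]$. If $a=0$, this is $[0,k]$. If $a\ge1$, the entries of $g_y$ supply $[0,k-\rho+a]$. So (S3) holds in both cases.

Still at $\varepsilon=0$, let $K$ have the rows

$$\mathsf u_i-s^{\rho_i}\mathsf u_{i+1}\quad(i<m),\qquad \mathsf u_m-s^{\rho_m-1}\mathsf y_1 .$$

Then $Kg=0$, $\operatorname{rank}K_u^\infty=m-1$, and $K$ has full rank on $\mathbb C$. Moreover, $\operatorname{diag}(s^{-\rho_i})[sK_y\ K_u]$ has full rank at infinity, so full rank on $\mathbb C$ survives small perturbations.

Continue $K$ to a small $\varepsilon\neq0$ and make the corresponding substitution. The roots of $\chi_\varepsilon$ are nonzero, so $g_u$ does not vanish at them. ∎

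The third seed allows $\rho<\nu$.

**Lemma 6.** *Let $p\ge2$, let $S$ be cyclic, and let $1\le k\le\kappa-\nu-1$. There is $\Omega_0$ such that $\mathcal V_a\Omega_0=\mathcal A$ and $\mathcal I_{\Omega_0}$ has a seed of degree $k$.*

*Proof.* Choose balanced $v_1,\dots,v_{N-1}$ with sum $k+p$. Arrange that $v_p$ is largest and that the last $m-1$ are smallest. Put $\gamma_i=v_i-1\ge0$ for $i\le p$ and $\gamma_i=v_i$ for $i>p$. Define the entries of $g$ by $g_1=1$ and $g_{i+1}=s^{\gamma_i}g_i$. Then $\deg g_y<\deg g_u=k$.

Let $E$ be the bidiagonal matrix of the relations $s^{\gamma_i}g_i-g_{i+1}=0$. Its rows form a basis of the module $\mathcal R=\{r:rg=0\}$, and $[sE_y\ E_u]$ is row reduced with degrees $v_i$. Hence

$$\mathcal R\cap\mathcal V_d=\{xE:\deg x_i\le d-v_i\}.$$

Let $b=m(a+1)-\rho$ be the number of $\rho_i$ equal to $a$. Then

$$\sum_i(a+1-v_i)=\dim\mathcal V_a-(a+k+1)=\kappa-k-1+b\ge\nu+b. \tag{6}$$

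In particular $v_i\le a+1$ for all $i$, and $\mathcal V_ag=\mathcal P_{a+k}$.

Take $K=XE$, with $X$ generic subject to $\deg X_{ij}\le\rho_i-v_j$. If all $v_j\le a$, the value of $X$ at each point is unrestricted. Otherwise $v_j\in\{a,a+1\}$, and at least $b$ of them equal $a$. In that case $b$ rows of $X$ are constant and independent, and the others are unrestricted at each point. In both cases rank loss at a given point has codimension at least $p\ge2$. So $X$ has full rank everywhere, including infinity.

The last $m-1$ rows of $E$ involve only $u$ and have the smallest degrees. Multiplied by powers of $s$, they can serve as $m-1$ rows of a matrix in $\mathcal K$. So generically $\operatorname{rank}K_u^\infty\ge m-1$, and (S2) holds.

The cokernel of $X:\bigoplus\mathcal O(a-\rho_i)\to\bigoplus\mathcal O(a-v_j)$ is a vector bundle on the projective line, and so splits as $\bigoplus\mathcal O(c_j)$ [16]. Since $a-\rho_i\ge-1$, its global sections lift. Thus, in a suitable basis of the free module $\mathcal R/\mathbb R[s]^{1\times m}K$, the image of $\mathcal R\cap\mathcal V_a$ is $\prod_j\mathcal P_{c_j}$. By (6), this image has dimension at least $\nu$.

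Send the $j$-th basis element to $s^{d_j}\in\mathcal A$, where $d_j=\sum_{i<j}\dim\mathcal P_{c_i}$. The resulting homomorphism $\mathcal R\to\mathcal A$ kills the rows of $K$ and maps $\mathcal R\cap\mathcal V_a$ onto $\mathcal A$. Since $\mathcal R$ is a direct summand of $\mathbb R[s]^{1\times N}$, it has the form $r\mapsto r\Omega_0$. Hence $r\mapsto(rg,r\Omega_0)$ maps $\mathcal V_a$ onto $\mathcal P_{a+k}\times\mathcal A$. This gives (S3) and $\mathcal V_a\Omega_0=\mathcal A$. ∎

### C. Simultaneous assignment of moment and poles

**Theorem 1.** *Let $n\ge2\ell$ and*

$$n+\ell\nu<m\big(\rho+(p-1)\lfloor\rho/m\rfloor\big). \tag{7}$$

*The following statements hold for every fixed $D$, and also with $D$ among the generic data.*

*(a) Let $m=p$, let $S$ be admissible, and let $\rho>\nu+p$. Then each given $M_{\rm des}$ is freely assignable at order $\rho$ for generic $(A,B,C,P,Q)$.*

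*(b) The same holds if $m>p$, $S$ is cyclic and $\rho>\nu+p$.*

*(c) Let $m\le p$ and let $S$ be cyclic. Then $M_{\rm des}=M_{\rm open}+WM_{\rm c}$ is freely assignable at order $\rho$ for generic $(A,B,C,P,Q,M_{\rm c})$.*

*Proof.* **Parts (a) and (c).** Take $k=\min\{\kappa-\nu-1,\ n-m+1\}$. By (7), we have $k+m-1\le n<m(k+1)$, so (4) can be met.

In (a) we have $k\ge m$, so Lemma 4 applies. In (c) we have $k\ge1$, so Lemma 6 applies if $p\ge2$. If $m=p=1$, then (7) gives $\rho>\nu+1$ and Lemma 4 applies. In each case Lemma 3 gives a Zariski open set of tuples $(A,B,C,D,\Omega)$, where we write $\Omega=(M_{\rm des};M_{\rm c})$.

This set contains a point with $D=0$, and in (a) also with $M_{\rm des}=0$. It therefore meets the slice where these matrices equal a small nonzero multiple of their prescribed values. Rescaling $y$ carries the conclusion of Lemma 3 to the prescribed slice, generically in the remaining variables.

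It remains to pass from $\Omega$ to the data of the theorem. The matrix $M_{\rm open}$ varies freely with $Q$. In (a), $W$ is generically invertible on $\sigma(S)$, so $M_{\rm c}=W^{-1}(M_{\rm des}-M_{\rm open})$ varies freely. In (c), all of $\Omega$ varies freely. Lemma 1 completes both parts.

**Part (b), when $n\ge\rho+m-2$.** Take $k=\min\{\kappa-1,\ n-m+1\}$ and the seed of Lemma 5. We can meet (4) with $p$ of the numbers $n_2,\dots,n_m$ at most $k+1-\nu$. Indeed, if $k=n-m+1$, take all $n_j=1$. If $k=\kappa-1$, use (7).

For generic $\tilde R$, both $R_u$ and the $p\times p$ block of $\tilde R_y$ formed by those $p$ columns are invertible on $\sigma(S)$. Hence

$$x\mapsto\tilde R_yx \bmod\chi,\qquad \deg x_j\le k-n_j, \tag{8}$$

is onto $\mathcal A^p$.

Let $\Phi=K\tilde R$ and define the row $h$ by $hf=\det[f\ \ \Phi]$. Then $hKR=0$, and $hK\ne0$ at each point of $\sigma(S)$. Since $R_u$ is invertible at these points, $hK_y\ne0$ there too. We can therefore choose $Q$ so that $\eta=hK_yM_{\rm open}$ is a unit of $\mathcal A$.

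Given $x$ as in (8), use (S3) to choose $\dot K$ with $\dot Kg=\Phi x$. Then $d\phi(\dot K)=0$. To compute $d\psi$, apply Cramer's rule to the vector $\operatorname{adj}(KR)K_yM_{\rm open}$ in (5). Its first entry is multiplied by $g_y$, which is zero in $\mathcal A^p$. Its $j$-th entry, for $j\ge2$, is a determinant with first column $Kg=0$, and its derivative is $-\eta x_j$. Thus

$$d\psi(\dot K)=-\eta\,\tilde R_yx .$$

With (8) and Lemma 2, this shows that $(\phi,\psi)$ has a surjective derivative at the seed.

Now vary the plant. By (4) and (8), the map $g_u\mapsto(\sum A^iBu_i,\ Wg_u\bmod\chi)$ is onto at the test plant. Continue $g_u$ in its kernel, put $g_y=Wg_u$, and continue $K$ so that $Kg=0$. Then $\phi(K)=0$. The columns of $\operatorname{adj}(K_u+K_yW)$ are multiples of $g_u$. Their coefficients are regular on $\sigma(S)$ as long as $g_u$ does not vanish there. Since $\chi$ divides $Wg_u$, we get $\psi(K)=0$.

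So on a Zariski open set of plants containing one with $D=0$, the map $(\phi,\psi)$ is a submersion at one of its zeros. Scaling a row shows that it is onto $\mathcal P_{n+\rho}\times\mathcal A^p$. Solve

$$\phi(K)=\varphi,\qquad \psi(K)=\varphi\,(M_{\rm open}-M_{\rm des})$$

and apply Lemma 1. Rescaling $y$ handles any fixed $D$.

**Part (b), when $n<\rho+m-2$.** We set some inputs to zero. There are three cases.

If $n\ge\rho+p-1$, keep $n-\rho+2>p$ inputs. The preceding argument applies with $k=\rho-1$ and all $n_j=1$, and it does not need (7).

If $n\le\rho+p-2$ and $p\ge2$, keep $p$ inputs. Part (a) applies, because

$$p\big(\rho+(p-1)\lfloor\rho/p\rfloor\big)\ge p(\nu+p+1)+\rho-p+1>n+p\nu .$$

If $p=1$ and $n\le\rho-1$, keep two inputs. Write $W=[b_1\ b_2]/d$ with $d=\det(sI-A)$. Take the compensator $(c_1;c_2)/c_0$, with $c_0$ monic of degree $\rho$ and $c_1,c_2\in\mathcal P_{\rho-1}$. The requirements are

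$$dc_0-b_1c_1-b_2c_2=\varphi,\qquad dc_0M_{\rm open}=\varphi M_{\rm des}\ \text{ in }\mathcal A .$$

Generically $dM_{\rm open}$ is a unit. Since $\rho>\nu$, we can choose $c_0$ to satisfy the second equation together with $\deg(dc_0-\varphi)\le n+\rho-2$. Generically $b_1,b_2$ are coprime, and their larger degree is $n-1$ or $n$. Since $\rho\ge n$, the polynomials $b_1c_1+b_2c_2$ then include all of $\mathcal P_{n+\rho-2}$. This solves the first equation. ∎

**Remark 1.** Modulo similarity, (2) has $\rho N$ parameters. For a generic plant, the assignable moments form an affine space of dimension $\ell\nu$. Free assignability of a generic such moment therefore requires $n+\ell\nu\le\rho(N-1)$. When $m$ divides $\rho$, or when $p=1$, condition (7) is exactly the strict form of this inequality.

The proof gives a synthesis procedure. In cases (a) and (c), it reads as follows.

1. **Degenerate compensator:** Take a generic solution of the linear equation $\sum_{i\le k}A^iBu_i=0$ and put $g=(Wg_u;g_u)$. Then take a generic $K_0\in\mathcal K$ with $K_0g=0$ and $K_0\Omega=0$.
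2. **Pole placement:** For a small $t\ne0$, solve $\phi(K)=t\varphi$ and $K\Omega=0$ by Newton's method starting at $K_0$. Realize $-K_u^{-1}K_y$ in observer form.

## IV. Order required for stabilization

The count in Remark 1 does not answer Question 2, because stability is an open condition. In this section we show that nearly the same order is still needed.

### A. Compensators with coalescing poles

We work with complex vector bundles on the projective line, with coordinate $z$. Each is a sum of line bundles $\mathcal O(d_i)$ [16], and a map between two of them is a polynomial matrix with degree bounds. A bundle is *balanced* if its $d_i$ are.

Write $\hom$ and $\operatorname{ext}$ for the dimensions of $\operatorname{Hom}$ and $\operatorname{Ext}^1$. The Riemann–Roch formula is

$$\langle\mathcal X,\mathcal Y\rangle:=\hom(\mathcal X,\mathcal Y)-\operatorname{ext}(\mathcal X,\mathcal Y)=\operatorname{rk}\mathcal X\deg\mathcal Y-\operatorname{rk}\mathcal Y\deg\mathcal X+\operatorname{rk}\mathcal X\operatorname{rk}\mathcal Y .$$

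We also use the following standard facts.

- $\dim\operatorname{Aut}\mathcal X=(\operatorname{rk}\mathcal X)^2+\operatorname{ext}(\mathcal X,\mathcal X)$, and the last term vanishes if $\mathcal X$ is balanced.
- If $\mathcal H$ is a subsheaf of $\mathcal X$, then $\operatorname{ext}(\mathcal H,\mathcal Y)\le\operatorname{ext}(\mathcal X,\mathcal Y)$, since $\operatorname{Ext}^2=0$.
- In a bundle of rank $j$, the subsheaves whose quotient has length $d$ and is supported at $0$ form a family of dimension at most $(j-1)d$. Each arises from $d$ successive choices of a hyperplane in a fiber.

All counts are made for fixed splitting types, of which there are countably many. A set of negative dimension is empty.

**Lemma 7.** *Let $\mathcal X,\mathcal Y$ have rank $j$, let $\mathcal Y$ be balanced, and let $d=\deg\mathcal Y-\deg\mathcal X\ge0$. The maps $\Phi:\mathcal X\to\mathcal Y$ with $z^d\mid\det\Phi$ and $\ker\Phi\cong\mathcal H$ form a set of dimension at most*

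$$(j-1)d+j^2+\operatorname{ext}(\mathcal H,\mathcal X).$$

*Proof.* If $\mathcal H=0$, then $\det\Phi$ is a nonzero constant times $z^d$. The image of the dual map has colength $d$, supported at $0$, and it determines $\Phi$ up to $\operatorname{Aut}\mathcal Y$. This gives $(j-1)d+j^2$.

If $\mathcal H$ has rank $c\ge1$, its embedding has at most $\hom(\mathcal H,\mathcal X)$ parameters. The quotient $\mathcal X/\mathcal H$ embeds in $\mathcal Y$, so $\operatorname{ext}(\mathcal X/\mathcal H,\mathcal Y)=0$. The total is at most

$$\hom(\mathcal H,\mathcal X)+\langle\mathcal X/\mathcal H,\mathcal Y\rangle=(j-c)d+j^2+\operatorname{ext}(\mathcal H,\mathcal X).\qquad∎$$

Let $\mathcal G$ be the balanced bundle of rank $p$ and degree $n$. We describe a plant by $Z_yy+Z_uu=0$, where $Z=[Z_y\ Z_u]:\mathcal O^N\to\mathcal G$. These maps form a space of dimension $N(n+p)$.

The graph of a compensator of McMillan degree $q$ is a subbundle $\mathcal F\subset\mathcal O^N$ of rank $p$ and degree $-q$. We write $Y$ for a minimal polynomial basis of such a subbundle. Let $\mathcal B(q)$ be the set of all such subbundles with $z^{n+q}\mid\det(ZY)$, and put

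$$\Delta(q)=q(N-1)+mp-n .$$

**Lemma 8.** *For generic $Z$, $\dim\mathcal B(q)\le\Delta(q)$.*

*Proof.* The kernels $\mathcal E=\ker Z$ of surjective $Z$ form an irreducible family of dimension $N(n+p)-p^2=Nn+mp$. The determinant of the sum map $\mathcal E\oplus\mathcal F\to\mathcal O^N$ is a nonzero constant times $\det(ZY)$. The kernel $\mathcal H$ of the sum map embeds in both $\mathcal E$ and $\mathcal F$, so

$$\operatorname{ext}(\mathcal H,\mathcal E\oplus\mathcal F)\le\operatorname{ext}(\mathcal E,\mathcal E)+\operatorname{ext}(\mathcal F,\mathcal F).$$

Apply Lemma 7 and divide by the free action of $\operatorname{Aut}\mathcal E\times\operatorname{Aut}\mathcal F$. The pairs $(\mathcal E,\mathcal F)$ in question then have dimension at most $(N-1)(n+q)+2mp$. Subtracting $Nn+mp$ bounds the generic fiber. ∎

For $m>p$, a compensator may align itself with inputs that do not affect the output. To measure this, put

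$$J=\begin{bmatrix}I_p&0\\ Z_y&Z_u\end{bmatrix}:\mathcal O^N\to\mathcal O^p\oplus\mathcal G .$$

Let $e(\mathcal F)$ be the order of vanishing at $0$ of $\Lambda^p(JY)$, the vector of maximal minors of $JY$.

**Lemma 9.** *Let $m>p$, $n\ge q(m-1)+mp$ and $0\le e\le q$. For generic $Z$, the set of $\mathcal F\in\mathcal B(q)$ with $e(\mathcal F)\ge e$ has dimension at most $\Delta(q)-pe$.*

*Proof.* We first show that $J$ is injective on the sheaf $\mathcal F$. Otherwise $Z_u$ is not injective on $\mathcal F_0=\mathcal F\cap(0\oplus\mathcal O^m)$. We have $\deg\mathcal F_0\ge-q$, because $\mathcal F/\mathcal F_0$ embeds in $\mathcal O^p$. Add constant vectors to $\mathcal F_0$ and saturate. This gives a rank-$p$ subbundle of $\mathcal O^m$, of degree at least $-q$, on which $Z_u$ has zero determinant. Lemma 8, applied to the generic map $Z_u$, excludes this because $q(m-1)+(m-p)p-n<0$.

It follows that the cokernel of $J|_{\mathcal F}$ has torsion of length $e(\mathcal F)$ at $0$. So $J|_{\mathcal F}$ extends to an injective map

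$$(\Psi;\Phi):\mathcal X\to\mathcal O^p\oplus\mathcal G,$$

where $\mathcal X/\mathcal F$ has length $e$ and is supported at $0$. Here $\deg\mathcal X=e-q\le0$ and $z^{n+q-e}\mid\det\Phi$.

Split $\mathcal X=\mathcal X_+\oplus\mathcal X_-$ into its summands of positive and of nonpositive degree. The map $\Psi$ vanishes on $\mathcal X_+$. So $\mathcal H=\ker\Phi$ meets $\mathcal X_+$ trivially and embeds in $\mathcal X_-$. Also, since $\deg\mathcal X\le0$,

$$\operatorname{ext}(\mathcal X,\mathcal O^p)=-\langle\mathcal X_+,\mathcal O^p\rangle\le-\langle\mathcal X_+,\mathcal X\rangle\le\operatorname{ext}(\mathcal X_+,\mathcal X).$$

Together these facts give

$$\operatorname{ext}(\mathcal X,\mathcal O^p)+\operatorname{ext}(\mathcal H,\mathcal X)\le\operatorname{ext}(\mathcal X,\mathcal X). \tag{9}$$

We count the pairs $(Z,\mathcal F)$ in four stages.

1. By Lemma 7 and (9), the map $(\Psi;\Phi)$ modulo $\operatorname{Aut}\mathcal X$ has at most $p(q-e+p)+(p-1)(n+q-e)$ parameters.
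2. The subsheaf $\mathcal F\subset\mathcal X$ has at most $(p-1)e$ parameters.
3. The $y$-component of $\mathcal F\to\mathcal O^N$ is $\Psi|_{\mathcal F}$. The $u$-component has $m(q+p)$ parameters, since $\mathcal F$ has no summand of positive degree.
4. The restriction $Z|_{\mathcal F}=\Phi|_{\mathcal F}$ is now fixed. This leaves at most $\hom(\mathcal O^N/\mathcal F,\mathcal G)=mn-pq+mp$ parameters. The ext term vanishes because the summands of $\mathcal O^N/\mathcal F$ have degree at most $q\le\lfloor n/p\rfloor$.

The sum is $N(n+p)+\Delta(q)-pe$. Subtracting $N(n+p)$ gives the claim. ∎

### B. The lower bound and the optimal order

**Theorem 2.** *Let $S$ be admissible and*

$$\rho(m+p-1)+mp<n+\ell\nu. \tag{10}$$

*If $m>p$, assume also that $S$ is cyclic and $\rho\ge\nu$. Then there is a nonempty open set of tuples $(A,B,C,D,P,Q,M_{\rm c})$ on which:*

- *$(A,B,C)$ is minimal, $\sigma(A)\cap\sigma(S)=\emptyset$, and $(M_{\rm open},S)$ is observable;*
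- *no compensator of order at most $\rho$ assigns $M_{\rm open}+WM_{\rm c}$ with $A_{\rm cl}$ Hurwitz, even if a well-posed feedthrough term is allowed.*

*Proof.* Let $\mu_1,\dots,\mu_j$, with $j\le p$, be the degrees of the nonunit invariant factors of $sI-S$. Put $\mathcal A_0=\bigoplus_i\mathbb C[z]/(z^{\mu_i})$, and regard $w\in\prod_i\mathcal P_{\mu_i-1}^N$ as an element of $\mathcal A_0^N$.

**Step 1: an algebraic problem with no solution.** For $0\le q\le\rho$, put $t=\rho-q$ and $\nu'=\max\{\nu-t,0\}$. We claim that for generic $(Z,w)$, no $\mathcal F\in\mathcal B(q)$ satisfies

$$\dim\{rw: r\in\mathbb C[z]^{1\times N},\ rY=0\}\le t\qquad(\text{if } m\le p), \tag{11}$$

$$z^{\nu'}\ \big|\ \Lambda^p(JY)\wedge Jw\qquad(\text{if } m>p). \tag{12}$$

Suppose $m\le p$ and fix $\mathcal F$. A basis of the annihilator of $Y$ has rank $m$ at $0$, so it maps $\mathcal A_0^N$ onto $\mathcal A_0^m$. The submodules of $\mathcal A_0$ of dimension at most $t$ form a family of dimension at most $(p-1)t$. Indeed, each is built by repeatedly choosing a line in the kernel of $z$ on a quotient of $\mathcal A_0$, and this kernel has dimension at most $p$.

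So (11) has codimension at least $m\nu-mt-(p-1)t$ in $w$. By (10), this exceeds $\Delta(q)$. Lemma 8 gives the claim.

Suppose $m>p$. Then $\nu'\le q$ and $\Delta(q)<p\nu'$, so Lemma 9 applies for every $e\le\nu'$. It rules out $e(\mathcal F)\ge\nu'$.

If $e(\mathcal F)=e<\nu'$, the Smith form of $JY$ shows that (12) places $Jw$, modulo $z^{\nu'-e}$, in a given direct summand of rank $p$. Since $J(0)$ generically has rank $2p$, this imposes $p(\nu'-e)$ independent linear conditions on $w$. That number exceeds $\Delta(q)-pe$, and Lemma 9 gives the claim.

Real points are Zariski dense. Fix a real $(Z,w)$ for which the claim holds for every $q$, the map $Z$ is surjective, $Z_y(0)$ is invertible, and $\operatorname{rank}Z_u(0)=\ell$.

**Step 2: the associated plants.** Fix $s_0>0$ outside $\sigma(S)$ and put $z=\varepsilon/(s-s_0)$. The closed left half-plane, the point at infinity and $\sigma(S)$ are mapped into a disc of radius $O(\varepsilon)$ about $0$.

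For small $\varepsilon>0$, the matrix $W=-Z_y^{-1}Z_u$ is therefore proper in $s$ and has McMillan degree $n$. It is regular and of rank $\ell$ on $\sigma(S)$. Moreover,

$$\mathcal A\cong\bigoplus_i\mathbb R[z]/(\chi_{i,\varepsilon}),$$

with monic polynomials $\chi_{i,\varepsilon}\to z^{\mu_i}$ as $\varepsilon\to0$. Under this identification, $w$ specifies $(M_{\rm des};M_{\rm c})$, and hence $M_{\rm open}$.

**Step 3: passage to the limit.** Suppose there are $\varepsilon_k\to0$ and real $(Z_k,w_k)\to(Z,w)$ that admit stabilizing, assigning compensators of order at most $\rho$. After passing to a subsequence, their McMillan degree $\bar q\le\rho$ is constant. Let $Y_k(z)$ be minimal bases of their graphs, scaled so that the coefficient vector of $\Lambda^pY_k$ has norm one.

Along a further subsequence, $\Lambda^pY_k$ converges to a nonzero polynomial vector of degree at most $\bar q$ that satisfies the Plücker relations. Hence

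$$\Lambda^pY_k\to\gamma(z)\,\Lambda^pY,$$

where $Y$ is a minimal basis of a subbundle $\mathcal F$ of some degree $-q$, and $\deg\gamma\le\bar q-q\le t$.

The polynomial $\det(Z_kY_k)$ has degree $n+\bar q$. Its zeros are images of closed-loop poles, so they tend to $0$. Thus $z^{n+\bar q}$ divides $\gamma\det(ZY)$, and $\mathcal F\in\mathcal B(q)$.

The closed-loop transfer matrix from $\omega$ to $(y;u)$ is regular on $\sigma(S)$, and its columns lie in the graph of the compensator. Since $Y_k$ has a polynomial left inverse, the moment of $(y;u)$ equals $Y_k\zeta_k$ for some $\zeta_k\in\mathcal A^p$. This moment differs from $w_k$ by a vector $(0;v)$ with $Wv=0$.

If $m>p$, it follows that $J_kw_k=J_kY_k\zeta_k$. So $\chi_{1,\varepsilon_k}$ divides $\Lambda^p(J_kY_k)\wedge J_kw_k$. Taking the limit and dividing by $\gamma$ gives (12).

If $m\le p$, then $v=0$. Fix $d\ge\rho+\nu$. The rows of degree at most $d$ that annihilate $Y_k$ form a space of dimension $m(d+1)-\bar q$, and they annihilate $w_k$. Take a limit of these spaces in the Grassmannian. Its rows annihilate $Y$, and they annihilate $w$ in $\mathcal A_0$.

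The limit space has codimension $\bar q-q\le t$ among the annihilators of $Y$ of degree at most $d$. Since $z^\nu\mathcal A_0=0$, those annihilators already produce the whole set in (11). So (11) holds.

Both cases contradict Step 1. Hence, for some small $\varepsilon$, no real data near $(Z,w)$ admit such a compensator.

**Step 4: state-space data.** Take a minimal realization of $W$, and choose $Q$ and $M_{\rm c}$ to produce $w$. The observability indices are balanced, so they are locally constant. Hence $(Z,w)$ can be chosen to depend continuously on nearby $(A,B,C,D,P,Q,M_{\rm c})$. This gives an open set with the second property. Its intersection with the generic conditions of the first property is the required set. ∎

Let $\rho_{\rm all}$ be the least $\rho$ such that, for each $M_{\rm des}$, generic $(A,B,C,D,P,Q)$ admit a stabilizing compensator (2) of order at most $\rho$ that assigns $M_{\rm des}$. Let $\rho_{\rm gen}$ be the least such order for $M_{\rm des}=M_{\rm open}+WM_{\rm c}$ and generic $(A,B,C,D,P,Q,M_{\rm c})$.

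**Corollary 1.** *Let $n\ge2\ell$.*

*(i) If $m=p$ and $S$ is admissible, or $m>p$ and $S$ is cyclic, then*

$$\max\{\nu,\ \bar\rho-p\}\le\rho_{\rm all}\le\max\{\nu+p+1,\ \bar\rho+p\}.$$

*(ii) If $m\le p$ and $S$ is cyclic, then $|\rho_{\rm gen}-\bar\rho|\le m$.*

*Proof.* The right side of (7) is at least $\rho(N-1)-(m-1)(p-1)$. So (7) holds whenever $\rho\ge\lfloor\bar\rho\rfloor+\ell$, and Theorem 1 gives the upper bounds.

The bound $\rho_{\rm all}\ge\nu$ is the usual internal model argument. Let $M_{\rm des}=0$, and let $\xi=\Pi_\xi\omega$ in steady state. Then $\Pi_\xi S=F\Pi_\xi$ and $M_{\rm c}=H\Pi_\xi$. The kernel of $\Pi_\xi$ is $S$-invariant and is annihilated by $M_{\rm c}$, hence by $M_{\rm open}=-WM_{\rm c}$. It is therefore zero when $(M_{\rm open},S)$ is observable, which is generic.

The remaining lower bounds follow from Theorem 2 and $mp\le\ell(N-1)$. For (i), note that $W$ generically maps $\mathcal A^m$ onto $\mathcal A^p$. So the open set in Theorem 2 yields one fixed $M_{\rm des}$ that fails on an open set of plants. ∎

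## V. Numerical example

The table evaluates the bounds for cyclic generators. The first row has the dimensions of the aircraft example in [2], but our entries refer to generic plants of that size. The last column is the least order not excluded by Theorem 2.

| $(n,m,p,\nu)$ | $n+2\nu$ [2] | $n+\nu$ [4] | Prescribed moment, Thm. 1(a),(b) | Generic moment, Thm. 1(c) | Lower bound, Thm. 2 |
|---|---|---|---|---|---|
| $(6,2,2,3)$ | 12 | 9 | 6 | 5 | 3 |
| $(100,2,2,100)$ | 300 | 200 | 103 | 101 | 99 |
| $(20,5,5,90)$ | 200 | 110 | 96 | 55 | 50 |
| $(200,8,2,20)$ | 240 | 220 | 28 | n/a | 25 |

In the second row, regulation already requires 100 states, and three more suffice to place all 203 closed-loop poles. In the third row, regulation requires at least 90 states, whereas 55 suffice for a generic moment. The canonical form of [2] has at least $\nu$ states, so it can represent these 55-state compensators only non-minimally.

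## VI. Conclusion

For generic plants with $n\ge2\min(m,p)$, and in the cases listed in Corollary 1, we have determined the compensator order needed for steady-state response assignment up to an additive term independent of $n$ and $\nu$. In these cases, placing all closed-loop poles costs only a bounded number of states more than making the steady state attractive.

The exact additive term remains open, as does the optimal order for nonsquare plants with noncyclic generators. Theorem 1 covers every fixed $D$, including $D=0$, whereas Theorem 2 lets $D$ vary. Finally, the results concern order alone and give no bound on gains or on sensitivity to plant perturbations.
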